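# Order Reduction of the Stochastic Galerkin Method for Random Elliptic Optimal Control with Risk-Averse State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Ge and Liu analyzed a stochastic Galerkin scheme for elliptic optimal control under the mean-state constraint $E[\int_D y\,dx]\ge0$. With piecewise polynomials of degree $\gamma-1$ in the random variables, they obtained stochastic order $\gamma$ for the control, the state, the co-state and the multiplier. We show that, for $\gamma\ge2$, this estimate extends to no other law-invariant coherent risk measure. For each such measure we construct a problem with a smooth solution, whose coefficient is quadratic in one random variable, such that the discrete co-states and multipliers do not converge in norm and the controls converge with no order above $(\gamma+1)/2$. We also prove an a priori estimate for coefficients that are Lipschitz in space and polynomial in independent random variables whose densities are bounded above and below. It shows that $(\gamma+1)/2$ is the exact worst-case order of the control under a conditional value-at-risk constraint. Under the almost sure constraint, the exact worst-case order over all partitions is $\gamma/2$.

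**Keywords** Stochastic optimal control · Stochastic Galerkin method · State constraints · Coherent risk measures · Lower bounds

## 1 Introduction

Optimal control of PDEs with random coefficients requires a discretization of both the physical domain and the probability space. The stochastic Galerkin method [1] uses finite elements of size $h_s$ for the first and piecewise polynomials of degree $k$, on boxes of size $h$, for the second. Its stochastic order for the state equation is $\gamma=k+1$. Error estimates for control problems without constraints, or with constraints on the control, can be found in [13,20,21].

Shen, Ge and Liu [18] treated a constraint on the state, namely $E[\int_Dy\,dx]\ge0$. They derived the optimality system from a Slater condition in $L^2$. They then bounded the errors of the control, the state, the co-state and the multiplier by $C(h_s+h^\gamma)$.

A constraint on the mean allows large violations in individual realizations, so one often prefers to give more weight to the unfavourable ones. The conditional value-at-risk (CVaR) [17] does this, and is well established in PDE-constrained optimization [15]. Optimality conditions and algorithms for almost sure state constraints are studied in [8–10], and approximations of risk-averse problems in [4]. A CVaR constraint on $\int_Dy\,dx$ still satisfies the Slater condition in $L^2$. One might therefore expect the estimate of [18] to remain true whenever the exact solution is smooth.

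The general tools give less. Perturbation theory bounds the error of a minimizer by the square root of the error in the constraint [3]. Such square roots are familiar from pointwise state constraints [5] and semi-infinite programming [19]. Combined with a bound of the CVaR error by the pointwise error of a surrogate, as in [12], they give order $\gamma/2$. We know of no earlier result that locates the true order between $\gamma/2$ and $\gamma$.

In this work we replace $E$ by a functional $\mathcal R$, where $-\mathcal R$ is any law-invariant coherent risk measure. For $k\ge1$, under the assumptions of Section 2, we obtain the following worst-case stochastic orders for the control.

| Constraint on $\int_Dy\,dx$ | Order |
|---|---|
| mean, as in [18] | at least $\gamma$ |
| CVaR at any level $0<\beta<1$ | exactly $(\gamma+1)/2$ |
| almost sure | exactly $\gamma/2$ |
| any $\mathcal R\ne E$ | between $\gamma/2$ and $(\gamma+1)/2$ |

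Moreover, for every $\mathcal R\neq E$ the co-state and the multiplier can fail to converge in norm, even though the regularity assumption of [18] holds.

The main example has a coefficient that is quadratic in one random variable. Its optimal control makes $\int_Dy\,dx$ vanish identically, while the Galerkin method leaves an oscillation of size $h^{\gamma+1}$. The mean averages this oscillation out, but every other $\mathcal R$ detects it. The discrete control then tries to produce a correction that is not analytic in the random variable. Since every control produces an analytic response, it has to move by almost the square root of the size of the oscillation.

Section 2 describes the problem and Section 3 the scheme. The upper bound is proved in Section 4, and the two examples giving the lower bounds are constructed in Section 5.

## 2 Model control problem

### 2.1 Function spaces and notations

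Let $D\subset\mathbb R^d$, $1\le d\le3$, be a bounded convex polytope. The random vector $\xi$ takes values in a compact box $\Gamma=\prod_{j=1}^N\Gamma_j$. It has a product density $\rho$ that lies between two positive constants. The coefficient is a finite polynomial chaos expansion
$$a(x,\xi)=\sum_{i}\alpha_i(x)L_i(\xi)\ge a_{min}>0,$$
with $\alpha_i\in W^{1,\infty}(D)$ and polynomials $L_i$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. The norms of $H^{-1}(D)$, $L^\infty(\Gamma)$ and $V_\rho=L^2_\rho(\Gamma;H_0^1(D))$ are $\|\cdot\|_{-1}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{1,\rho}$. Set
$$A[y,q]=E\int_Da\nabla y\cdot\nabla q\,dx,\qquad[f,q]=E\int_Dfq\,dx .$$
Positive constants $c,C$ may depend on the data and on $k$, but not on the mesh sizes.

Let $S_\xi v\in H^1_0(D)$ solve $-\nabla\cdot(a(\cdot,\xi)\nabla y)=v$, and put
$$(\mathbb Sv)(\cdot,\xi)=S_\xi v,\qquad(Gv)(\xi)=\int_DS_\xi v\,dx .$$
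Convexity of $D$ gives $\|S_\xi v\|_{H^2}\le C\|v\|$ [11]. By a Neumann series, $\xi\mapsto S_\xi\in\mathcal L(H^{-1},H^1_0)$ has a bounded holomorphic extension to a complex neighbourhood of $\Gamma$. Also, $G1=(1,S_\xi1)$ is positive. Hence
$$\|Gv\|_{C^m(\Gamma)}\le C_m\|v\|_{-1}\quad(m\ge0),\qquad G1\ge2c_*>0.\tag{2.1}$$

### 2.2 Risk-averse state constraints

For a bounded random variable $Y$ with quantile function $q_Y$, let $\mathcal R_0(Y)=\operatorname{ess\,inf}Y$ and
$$\mathcal R_\beta(Y)=\frac1\beta\int_0^\beta q_Y(s)\,ds=\sup_{t\in\mathbb R}\Big\{t-\frac1\beta E(t-Y)_+\Big\},\qquad0<\beta\le1.\tag{2.2}$$
The second formula is from [17]. Thus $\mathcal R_\beta$ is the mean over the worst fraction $\beta$ of the outcomes, and $\mathcal R_1=E$. We consider
$$\mathcal R(Y)=\inf_{m\in\mathfrak M}\int_{[0,1]}\mathcal R_\beta(Y)\,dm(\beta),\tag{2.3}$$
where $\mathfrak M$ is a nonempty set of probability measures. By [14,16], the functionals $-\mathcal R$ are exactly the law-invariant coherent risk measures on $L^\infty$ of a standard atomless probability space.

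Each $\mathcal R$ depends only on the law of $Y$. It is monotone, superadditive and positively homogeneous, and $\mathcal R(Y+t)=\mathcal R(Y)+t$ for $t\in\mathbb R$. In particular, it is 1-Lipschitz in the supremum norm.

We measure its sensitivity to rare events by
$$\Psi(h)=\sup_{m\in\mathfrak M}\int\min\{1,h/\beta\}\,dm(\beta)\in[h,1],\qquad 0<h<1.$$
This equals $-\mathcal R(-\mathbf 1_B)$ for any event $B$ of probability $h$. So $\Psi(h)=O(h)$ whenever $\mathcal R$ is Lipschitz in $L^1$, as is $\mathcal R_\beta$ for $\beta>0$.

The following lemma is an elementary form of the known "collapse to the mean" principle; cf. [2].

**Lemma 1** *If $\mathcal R\ne E$, there is $\kappa\in(0,\frac14]$ such that $\mathcal R(Y)\le EY-2\kappa E|Y-EY|$ for all bounded $Y$.*

*Proof* We may assume $EY=0$. The function $\beta\mapsto\int_0^\beta q_Y$ is convex, vanishes at $0$ and $1$, and has minimum $-\frac12E|Y|$. It is therefore at most $-\frac12\beta(1-\beta)E|Y|$. This gives $\mathcal R_\beta(Y)\le-\frac12(1-\beta)E|Y|$, and the case $\beta=0$ follows by a limit. Some $m\in\mathfrak M$ is not the point mass at $1$, and we take $\kappa=\frac14\int(1-\beta)\,dm$. □

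### 2.3 The control problem

Given $\alpha>0$ and $y_d\in L^2_\rho(\Gamma;L^2(D))$, we consider
$$\min_{u\in L^2(D)}J(u)=\frac12E\|\mathbb Su-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad\mathcal R(Gu)\ge0.\tag{2.4}$$
The feasible set is a closed convex cone, so there is a unique solution $u$. Its state is $y=\mathbb Su$.

We call $\lambda\in L^2_\rho(\Gamma)$ a multiplier if
$$(J'(u),v)+E[\lambda Gv]=0\ \ \forall v\in L^2(D),\qquad E[\lambda Gu]=0,\qquad E[\lambda Y]\le0\ \text{ whenever }\mathcal R(Y)\ge0.\tag{2.5}$$
The associated co-state $p\in V_\rho$ solves
$$A[p,q]=[y-y_d+\lambda,q]\qquad\forall q\in V_\rho.\tag{2.6}$$
The first condition in (2.5) then reads $E[p]+\alpha u=0$. For $\mathcal R=E$, the multiplier is a constant and we recover the problem and the optimality system of [18].

## 3 Stochastic Galerkin method

### 3.1 Finite element spaces on $D$ and $\Gamma$

We use the spaces of [18]. On a shape-regular triangulation of size $h_s$, let $V_{h_s}\subset H_0^1(D)$ consist of the continuous piecewise linear functions and $U_h$ of the piecewise constants. The $L^2$-projection $Q$ onto $U_h$ satisfies
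$$\|v-Qv\|\le Ch_s\|v\|_{H^1},\qquad\|v-Qv\|_{-1}\le Ch_s\|v-Qv\|.\tag{3.1}$$

Partition each $\Gamma_j$ into intervals of half-width at most $h$. This is the parameter $h_r$ of [18]. Let $Z_h$ consist of the functions that are polynomials of degree at most $k$ in each variable on each of the resulting boxes, and set $\gamma=k+1$.

The $L^2_\rho$-projection onto $Z_h$ is a product $\Pi=\Pi_1\cdots\Pi_N$ of one-dimensional projections. On each box, the supremum norm and the root mean square of such polynomials are uniformly equivalent. Hence $\Pi$ and the $\Pi_j$ are uniformly bounded in $L^\infty$ on each box, and $\|g-\Pi g\|_\infty\le Ch^m\|g\|_{C^m}$ for $m\le\gamma$. These facts also hold for functions with values in a Hilbert space.

### 3.2 Galerkin approximation scheme

Let $\mathbb S_hv\in V_{h_s}\otimes Z_h$ be the Galerkin solution of $A[y,q]=[v,q]$. Define $G_h$ and $J_h$ by replacing $\mathbb S$ with $\mathbb S_h$. The scheme is
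$$\min_{u_h\in U_h}J_h(u_h)\quad\text{subject to}\quad\mathcal R(G_hu_h)\ge0,\qquad y_h=\mathbb S_hu_h.\tag{3.2}$$
Since $0$ is feasible, $\|u_h\|\le C$. Discrete multipliers $\lambda_h\in Z_h$ and co-states $p_h\in V_{h_s}\otimes Z_h$ are defined by the discrete versions of (2.5)–(2.6), with $v\in U_h$, $Y\in Z_h$ and $q\in V_{h_s}\otimes Z_h$.

We also use the auxiliary operators $\mathbb S_r$ and $G_r$ given by the Galerkin method in $H^1_0(D)\otimes Z_h$.

**Lemma 2** *For all $v\in L^2(D)$, uniformly in $\xi$,*
$$\|(\mathbb S_h-\mathbb S_r)v\|+h_s\|\nabla(\mathbb S_h-\mathbb S_r)v\|\le Ch_s^2\|v\|,\qquad\|\nabla(\mathbb S_r-\Pi\mathbb S)v\|\le Ch^{\gamma+1}\|v\|_{-1}.$$

*Proof* The equations on different boxes decouple. Fix a box $B$ with centre $\xi_B$, and a polynomial basis that is orthonormal for the normalized measure on $B$.

In this basis, $\mathbb S_rv$ solves a system $-\nabla\cdot(\mathbf A(x)\nabla\mathbf y)=\mathbf f$ of fixed size. The matrix $\mathbf A$ is symmetric, uniformly positive definite and uniformly Lipschitz. Since
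$$-\Delta\mathbf y=\mathbf A^{-1}\Big(\mathbf f+\sum_i\partial_i\mathbf A\,\partial_i\mathbf y\Big),$$
the system is uniformly $H^2$-regular. Céa's lemma and the Aubin–Nitsche argument give the first estimate.

Next let $z=\mathbb Sv$ and $\theta=\mathbb S_rv-\Pi z$. By Galerkin orthogonality and the definition of $\Pi$,
$$\int_B\!\int_Da|\nabla\theta|^2\rho\,dx\,d\xi=\int_B\!\int_D\big(a-a(\cdot,\xi_B)\big)\nabla(z-\Pi z)\cdot\nabla\theta\,\rho\,dx\,d\xi .$$
Here $|a-a(\cdot,\xi_B)|\le Ch$ and $\|\nabla(z-\Pi z)\|\le Ch^\gamma\|v\|_{-1}$. The equivalence of norms on $B$ gives the second estimate. □

In particular,
$$\|(G_h-G_r)v\|_\infty\le Ch_s^2\|v\|,\qquad\|(G_r-\Pi G)v\|_\infty\le Ch^{\gamma+1}\|v\|_{-1},\tag{3.3}$$
$$\|J_h'(v)-J'(v)\|\le C(h_s^2+h^\gamma)(1+\|v\|).\tag{3.4}$$
From now on the meshes are so fine that $G_h1\ge c_*$. The finite-dimensional problem (3.2) then satisfies the Slater condition, so discrete multipliers exist.

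## 4 A priori error estimates

We first show that $\Pi$ changes expected shortfalls by one order less than it changes point values. No assumption on the level sets is needed.

**Lemma 3** *For $g\in C^{\gamma+1}(\Gamma)$,*
$$\sup_{t\in\mathbb R}\big|E(t-\Pi g)_+-E(t-g)_+\big|\le Ch^{\gamma+1}\|g\|_{C^{\gamma+1}}.\tag{4.1}$$
*Consequently $|\mathcal R(\Pi g)-\mathcal R(g)|\le Ch^\gamma\Psi(h)\|g\|_{C^{\gamma+1}}$.*

*Proof* First let $N=1$ and $\|g\|_{C^{\gamma+1}}\le1$. Put $\sigma=|g^{(\gamma)}|$, which is 1-Lipschitz. For a closed cell $B$, let $\sigma_B=\min_B\sigma$. Then
$$e_B:=\|g-\Pi g\|_{L^\infty(B)}\le C_1h^\gamma(\sigma_B+2h).$$
If $|g-t|>e_B$ on $B$, then $t-g$ and $t-\Pi g$ have the same constant sign there. Such a cell contributes nothing to (4.1), because $\Pi$ preserves its mean. Call the other cells *critical*. Each contributes at most $C|B|e_B$, so it suffices to prove
$$\sum_{B\text{ critical}}|B|\,\sigma_B\le Ch.\tag{4.2}$$

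The cells with $\sigma_B<h$ contribute at most $|\Gamma|h$ to (4.2). Fix $s=2^ih\le1$ with $i\ge0$, and consider a critical cell with $s\le\sigma_B<2s$. It lies in a component $I$ of $\{\sigma>s/2\}$ that contains a point with $\sigma\ge s$. It also meets the set
$$T_I=\{\xi\in I:\ |g(\xi)-t|\le4C_1h^\gamma s\}.$$

By Rolle's theorem, $g$ takes each value at most $\gamma$ times in $I$. So $T_I$ consists of at most $2\gamma+1$ intervals. On a closed interval of length $l$ in $T_I$, the $\gamma$-th difference of $g$ with step $l/\gamma$ gives
$$(l/\gamma)^\gamma s/2\le2^{\gamma+2}C_1h^\gamma s,$$
and hence $l\le Ch$. The cells meeting $T_I$ thus have total length at most $Ch$.

Let $n(s)$ be the number of such components $I$. In each $I\ne\Gamma$, the 1-Lipschitz function $\sigma$ passes between $s/2$ and $s$. Therefore
$$s\,n(s)\le s+2\,|\{s/2<\sigma<s\}| .$$
The sets on the right are disjoint for different $i$, so $\sum_ss\,n(s)\le2+2|\Gamma|$. This proves (4.2).

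For $N>1$, put $g_j=\Pi_{j+1}\cdots\Pi_Ng$. Its derivatives in $\xi_j$ up to order $\gamma+1$ are bounded by $C\|g\|_{C^{\gamma+1}}$. Apply the one-dimensional result to $g_j$ in the variable $\xi_j$, integrate over the other variables, and sum over $j$.

Finally, (2.2), (4.1) and $\|g-\Pi g\|_\infty\le Ch^\gamma\|g\|_{C^\gamma}$ give
$$|\mathcal R_\beta(\Pi g)-\mathcal R_\beta(g)|\le Ch^\gamma\min\{1,h/\beta\}\|g\|_{C^{\gamma+1}}.$$
The last assertion follows from (2.3). □

We now apply the classical argument with two feasible comparison controls; cf. [7].

**Theorem 1** *Under the assumptions of Section 2, for every $\mathcal R$ of the form (2.3) and all sufficiently fine meshes,*
$$\|u-u_h\|+\|y-y_h\|_{1,\rho}\le C\Big(h_s+\sqrt{h^\gamma\Psi(h)}\Big).$$
*The bound is always at most $C(h_s+h^{\gamma/2})$. It is at most $C(h_s+h^{(\gamma+1)/2})$ if $\Psi(h)=O(h)$.*

*Proof* For any $v\in L^2(D)$, the controls $u\pm v+\|Gv\|_\infty/c_*$ are feasible. The variational inequality for $u$ and (2.1) give
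$$|(J'(u),v)|\le C\|v\|_{-1}.\tag{4.3}$$
Thus $J'(u)\in H_0^1(D)$, and so $\alpha u=J'(u)-E[S_\xi(y-y_d)]\in H^1_0(D)$. By (3.1), $\|u-Qu\|\le Ch_s$ and $\|u-Qu\|_{-1}\le Ch_s^2$.

Let $\delta=h_s^2+h^\gamma\Psi(h)$. From (2.1), (3.3), Lemma 3 and $\Psi(h)\ge h$ we obtain
$$|\mathcal R(G_hv)-\mathcal R(Gv)|\le C\delta\|v\|.$$
For a suitable constant $C_2$, therefore, $\tilde u=Qu+C_2\delta$ is feasible for (3.2), and $u_h+C_2\delta$ is feasible for (2.4). The latter fact implies $(J'(u),u-u_h)\le C\delta$.

Put $e=\tilde u-u_h$. Since $(J_h'(u_h),e)\ge0$, strong convexity, (3.4) and (4.3) yield
$$\begin{aligned}\alpha\|e\|^2\le(J_h'(\tilde u),e)&=(J_h'(\tilde u)-J'(u),e)+(J'(u),\tilde u-u)+(J'(u),u-u_h)\\&\le C(h_s+h^\gamma)\|e\|+C\delta .\end{aligned}$$
As $h^{2\gamma}\le\delta$, we obtain $\|u-u_h\|\le C\sqrt\delta$. The estimate for the state follows from Lemma 2. □

## 5 Examples and lower bounds

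Throughout this section, $D$ and $\alpha>0$ are arbitrary and
$$N=1,\qquad\Gamma=[-1,1],\qquad\rho=\tfrac12,\qquad k\ge1,\qquad h_s\le h^\gamma.\tag{5.1}$$
The last condition makes the spatial error negligible. We denote the monic Legendre polynomials by $P_n$. On a cell with centre $\xi_B$ and half-width $h_B$, let $\eta_h(\xi)=(\xi-\xi_B)/h_B$. For smooth $g$, Taylor's formula gives
$$g-\Pi g=h_B^\gamma\,\frac{g^{(\gamma)}(\xi_B)}{\gamma!}P_\gamma(\eta_h)+O(h^{\gamma+1}).\tag{5.2}$$

### 5.1 Problems with a prescribed solution

Choose balls $D_i$, $i\ge1$, of radius $c\,i^{-2}$, whose concentric doubles are disjoint and lie in $D$. Let $0\le\theta_i\le1$ be rescaled copies of one smooth cut-off function, equal to $1$ on $D_i$ and supported in its double. Our coefficients have the form
$$a(x,\xi)=2+\sum_i\theta_i(x)\big(a_i(\xi)-2\big).\tag{5.3}$$
Here the $a_i\ge1$ are polynomials of degree at most two, $a_1=2$, and the series converges in $C^\infty$.

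Take $\chi_i\in C_0^\infty(D_i)$ with integral $1$, and put $v_i=-\Delta\chi_i$. Then $S_\xi v_i=\chi_i/a_i(\xi)$, and $\mathbb S_rv_i$ is also a product of $\chi_i$ with a function of $\xi$. Hence
$$Gv_i=1/a_i,\qquad G_rv_i\in Z_h,\qquad\Pi(a_i\,G_rv_i)=1.\tag{5.4}$$
In particular, $Gv_1=G_rv_1=\frac12$.

**Lemma 4** *Let $u\in C_0^\infty(D)$, and let $\mu$ be a probability measure on $\Gamma$ such that*
$$\langle\mu,\phi\rangle\ge\mathcal R(\phi)\quad\forall\phi\in C(\Gamma),\qquad\langle\mu,Gu\rangle=\mathcal R(Gu)=0.$$
*There is a deterministic $y_d\in L^2(D)$ for which $(J'(u),v)=\langle\mu,Gv\rangle$ for all $v$. For this target, $u$ solves (2.4).*

*Proof* Let $\bar S=E[S_\xi]$. We have
$$-\Delta\bar Sv=E[1/a]\,v+E[a^{-1}\nabla a\cdot\nabla S_\xi v].$$
The last term maps $L^2(D)$ boundedly into $H^1(D)$, so it is compact on $L^2(D)$. Moreover, $(v,\bar Sv)>0$ for $v\ne0$. By the Fredholm alternative, $\bar S$ maps $L^2(D)$ onto $H^2(D)\cap H_0^1(D)$. Define $y_d$ by
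$$\bar Sy_d=\alpha u+E[S_\xi^2u]-\int_\Gamma S_\xi1\,d\mu(\xi).$$
This gives the formula for $J'(u)$. For every feasible $v$, we then have $(J'(u),v-u)=\langle\mu,Gv\rangle\ge\mathcal R(Gv)\ge0$. □

For these data, $u_h-u$ nearly minimizes the functional
$$F_r(v)=\langle\mu,Gv\rangle-\mathcal R\big(G_r(u+v)\big)$$
in the following sense.

**Lemma 5** *In the setting of Lemma 4, for all $\|v\|\le1$,*
$$F_r(u_h-u)-Ch^{2\gamma}\le J_h(u_h)-J_h(u)\le F_r(v)+C(\|v\|^2+h^{2\gamma}).$$

*Proof* Expand the quadratic functional $J_h$ at $u$, and use (3.4) and Young's inequality. For every $z\in L^2(D)$,
$$\langle\mu,Gz\rangle-Ch^{2\gamma}\le J_h(u+z)-J_h(u)\le\langle\mu,Gz\rangle+C(\|z\|^2+h^{2\gamma}).\tag{5.5}$$
By (3.3), $\mathcal R(G_ru_h)\ge-Ch^{2\gamma}$. Taking $z=u_h-u$ gives the first inequality.

For the second, put $\delta=\|v\|^2+h^{2\gamma}$ and $t=-\mathcal R(G_r(u+v))$. Since $\mathcal R(Gu)=0$, we have $|t|\le C\sqrt\delta$. The control $\bar u=u+v+2tv_1$ satisfies
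$$\mathcal R(G_r\bar u)=0,\qquad\langle\mu,G(\bar u-u)\rangle=F_r(v).$$
By (3.1), $\|\bar u-Q\bar u\|\le C\sqrt\delta$ and $\|\bar u-Q\bar u\|_{-1}\le C\delta$. By (3.3), $\tilde u=Q\bar u+C_2\delta$ is therefore feasible for (3.2) when $C_2$ is large enough. Now use $J_h(u_h)\le J_h(\tilde u)$ and (5.5) with $z=\tilde u-u$. □

### 5.2 Example 1: any functional other than the mean

Let $\mathcal R\ne E$. We divide $\Gamma$ into $2^j$ equal cells, so that $h=2^{-j}$, and we put $\varepsilon=h^{\gamma+1}$. Note that $h^{2\gamma}\le h\varepsilon$.

In (5.3), let $a_2,\dots,a_{13}$ be the four triples
$$t,\quad t+1,\quad t(t+1),\qquad\text{with }t=2\pm\xi\text{ or }t=3\pm\xi,$$
and let $a_i=2+2^{-i}\xi$ for $i\ge14$. Then $a$ is smooth, quadratic in $\xi$, and $1\le a\le20$.

The range of $G$ is dense in $C(\Gamma)$. Indeed, suppose that a signed measure $m$ annihilates it. By (5.4), the holomorphic function $z\mapsto\int(2+z\xi)^{-1}dm(\xi)$ vanishes at $z=2^{-i}$ for all $i\geq14$. So it vanishes near $0$, and all moments of $m$ are zero.

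**Lemma 6** *There are $u\in C_0^\infty(D)$, a point $\xi_1\in(0,1)$, and a smooth even function $w$ with $w(\xi_1)=0\ne w'(\xi_1)$, such that*
$$Gu=0,\qquad G_ru=\varepsilon\big(wP_k(\eta_h)+O(h)\big)\quad\text{uniformly on }\Gamma .$$

*Proof* Let $r=1/a_i$ and $\theta=G_rv_i-\Pi r$. By (3.3), $\theta=O(\varepsilon)$. By (5.4), on each cell
$$\Pi(a_i\theta)=\Pi\big((a_i-a_i(\xi_B))(r-\Pi r)\big).$$
The left side is $a_i(\xi_B)\theta+O(h\varepsilon)$. On the right we use (5.2) and the recurrence $\eta P_\gamma=P_{\gamma+1}+b_\gamma P_k$, where $b_\gamma=\gamma^2/(4\gamma^2-1)$. This gives
$$G_rv_i=\Pi r+\varepsilon\,b_\gamma\frac{a_i'\,r^{(\gamma)}}{a_i\,\gamma!}P_k(\eta_h)+O(h\varepsilon).$$

For the triple with $t=n\pm\xi$, take the first of its three controls $v_i$ minus the other two. This combination lies in the kernel of $G$, because
$$\frac1t-\frac1{t+1}-\frac1{t(t+1)}=0.$$
The terms $\Pi r$ cancel for the same reason. Writing $r_1=1/t$ and $r_2=1/(t+1)$, the coefficient of $\varepsilon b_\gamma P_k(\eta_h)$ is, up to a constant sign,
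$$(r_1+r_2)(r_1^{\gamma+1}-r_2^{\gamma+1})-r_1^{\gamma+2}+r_2^{\gamma+2}=r_1r_2(r_1^\gamma-r_2^\gamma)=:\omega(t).$$

So any linear combination of the positive even functions $w_n(\xi)=\omega(n+\xi)+\omega(n-\xi)$, $n=2,3$, can be obtained as $w$. The rational function $w_2$ has a pole at $\xi=2$, and $w_3$ does not. Hence $(w_2/w_3)'(\xi_1)\ne0$ at some $\xi_1\in(0,1)$. Take $w=w_2-(w_2/w_3)(\xi_1)\,w_3$. □

We next choose the multiplier. Let $\nu$ be the odd $C^\infty$ function that vanishes on $[0,\xi_1]$ and is given by
$$\nu(\xi)=e^{-\log^2(\xi-\xi_1)}\sin\frac1{\xi-\xi_1},\qquad\xi_1<\xi\le1 .$$
With $\kappa$ from Lemma 1, put $\mu=1+\kappa\nu$ and $\langle\mu,\phi\rangle=E[\mu\phi]$. Since $E\nu=0$ and $|\nu|\le1$,
$$E[\mu Y]-\mathcal R(Y)\ge\kappa E|Y-EY|\tag{5.6}$$
for every bounded $Y$. Lemma 4 now provides a target for which the control $u$ of Lemma 6 is optimal.

To describe the limit of $F_r$, let $\eta$ be uniform on $[-1,1]$ and independent of $\xi$. For $\phi\in C(\Gamma)$, define
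$$Y_\phi=\phi(\xi)+w(\xi)P_k(\eta),\qquad F(\phi)=E[\mu\phi]-\mathcal R(Y_\phi),\qquad F_*=\inf_{C(\Gamma)}F .$$
The functional $F$ is 2-Lipschitz in the supremum norm and is unchanged by adding constants to $\phi$. As $k\ge1$, we have $E[Y_\phi\mid\xi]=\phi$. So (5.6) gives
$$F(\phi)\ge\kappa E|\phi-E\phi|,\qquad F_*\ge\tfrac\kappa2E|w(\xi)P_k(\eta)|>0.\tag{5.7}$$

The main step is to show that polynomials approach $F_*$ slowly.

**Lemma 7** *Let $L$ be sufficiently large. If $\phi$ is a polynomial of degree at most $L$ with $\|\phi'\|_\infty,\|\phi''\|_\infty\le L$, then*
$$F(\phi)\ge F_*+\exp(-C\log^2L).$$

*Proof* We construct a perturbation that lowers $F$. Write $Y=Y_\phi$. After adding a constant, we may assume $\min\{\phi(\xi_1),\phi(-\xi_1)\}=0$. Let the minimum be attained at $\xi_*\in\{\pm\xi_1\}$.

*Step 1: the lower tail of $Y$.* The zero of $w$ at $\xi_*$ is simple, and $P_k$ takes both signs. So there is a small $c_0>0$, independent of $\phi$, such that
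$$\operatorname{Prob}_\eta\{w(\xi)P_k(\eta)\le-c_0t\}\ge c_0\qquad\text{if }|\xi-\xi_*|=t\le c_0 .$$
On at least one side of $\xi_*$, Taylor's formula gives $\phi(\xi)\le Lt^2/2$. Using $c_0/(2L)\le t\le c_0/L$ on that side, we find
$$\operatorname{Prob}\{Y\le-b\}\ge b,\qquad b:=c_0^2/(4L).\tag{5.8}$$

*Step 2: the perturbation.* Let $\tau=L^{-3}$, and split $\phi=\phi_e+\phi_o$ into its even and odd parts. In $(\xi_1+\tau,\xi_1+2\tau)$ the function $\nu$ changes sign at least $L^3/(2\pi)-1$ times, while $\phi_o$ changes sign at most $L$ times. So there are two adjacent nodal intervals of $\nu$ on whose union $\phi_o$ does not change sign. On one of them, denoted by $I$, we have $\nu\phi_o\ge0$.

Let $\zeta$ be the odd continuous function that equals $-\sin(1/(\xi-\xi_1))$ on $I$ and vanishes outside $I\cup(-I)$. Then $\zeta\phi_o\le0$, and
$$E[\mu\zeta]\le-\kappa e^{-\log^2\tau}\int_I\sin^2\frac1{\xi-\xi_1}\,d\xi\le-\kappa\tau^2e^{-\log^2\tau}=:-g_0 .\tag{5.9}$$
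For $0<s\le b/4$, put $Y^s=Y+s\zeta(\xi)$.

*Step 3: small levels.* For $\xi\in I\cup(-I)$ we have $Y\ge-CL\tau\ge-b/4$, and so $Y^s\ge-b/2$. Elsewhere $Y^s=Y$. By (5.8), the two quantile functions agree on $(0,b)$. Thus
$$\mathcal R_\beta(Y^s)=\mathcal R_\beta(Y)\qquad\text{for }0\le\beta\le b.$$

*Step 4: the other levels.* Fix $t\in\mathbb R$ and put $z=t-\phi_e(\xi)-w(\xi)P_k(\eta)$, which is even in $\xi$. We pair $\xi$ with $-\xi$ and use the identity
$$\tfrac12\big[(z-r)_++(z+r)_+\big]=z_++\tfrac12(|r|-|z|)_+$$
with $r=\phi_o$ and with $r=\phi_o+s\zeta$. Since $\zeta\phi_o\le0$, we have $|\phi_o+s\zeta|\le\max\{|\phi_o|,s\}$. It follows that
$$E(t-Y^s)_+-E(t-Y)_+\le\frac12\int_IE_\eta(s-|z|)_+\,d\xi\le C_1s(s/\tau)^{1/k},$$
with $C_1\geq1$. For the last inequality, note that $|w|\ge c\tau$ on $I$. Also, a monic polynomial of degree $k$ can have modulus at most $\sigma$ only within distance $\sigma^{1/k}$ of one of its roots.

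By (2.2) for $\beta>b$, Step 3 for $\beta\le b$, and (2.3),
$$\mathcal R(Y^s)\ge\mathcal R(Y)-C_1b^{-1}s(s/\tau)^{1/k}.$$
Choose $s=\tau\big(bg_0/(2C_1)\big)^k\le b/4$. Together with (5.9), this gives
$$F_*\le F(\phi+s\zeta)\le F(\phi)-sg_0/2 .$$
Finally, $sg_0/2\ge\exp(-C\log^2L)$. □

Now define the nonincreasing function
$$\Phi(M)=\inf\{F(Gv):\|v\|\le M\}-F_* .$$

**Lemma 8** *(i) We have $\Phi(M)\to0$ as $M\to\infty$, and $\Phi(M)\ge\exp(-C(\log\log M)^2)$ for large $M$.*

*(ii) For small $h$ and all $\|v\|\le h^{3/4}$,*
$$\big|\varepsilon^{-1}F_r(v)-F(Gv/\varepsilon)\big|\le h^{1/2}\big(1+F(Gv/\varepsilon)\big).$$

*Proof* Let $\phi=Gv$ with $\|v\|\le M$ and $M\ge3$. This function is holomorphic and bounded by $CM$ in a fixed neighbourhood of $\Gamma$. Truncating its Chebyshev series gives a polynomial $\varphi$ of degree at most $n=\lceil C\log M\rceil$ with $\|\phi-\varphi\|_{C^1}\le1/M$.

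For polynomials $q$ of degree at most $n$, the Nikolskii and Markov inequalities [6] state that $\|q\|_\infty\le Cn^2E|q|$ and $\|q'\|_\infty\le n^2\|q\|_\infty$. Applying them to $\varphi-E\varphi$ and using (5.7), we get
$$\|\phi'\|_\infty+\|\varphi'\|_\infty+\|\varphi''\|_\infty\le C(1+F(\phi))\log^6M.\tag{5.10}$$

(i) The limit follows from the density of the range of $G$. In the definition of $\Phi$ we may restrict to $v$ with $F(Gv)\le F(0)$. Lemma 7 then applies to $\varphi$ with $L=C\log^6M$. Since $F(\phi)\ge F(\varphi)-2/M$, the lower bound follows.

(ii) Now let $\phi=Gv/\varepsilon$. By (3.3) and Lemma 6,
$$\varepsilon^{-1}G_r(u+v)=\phi+wP_k(\eta_h)+O\big(h^{3/4}+h\|\phi'\|_\infty\big).$$
Let $\xi'=\xi_B+h\eta$, where $B$ is the cell containing $\xi$. Then $\xi'$ has the same law as $\xi$, $\eta_h(\xi')=\eta$, and $|\xi'-\xi|\le2h$. Evaluated at $\xi'$, the right side above therefore differs from $Y_\phi$ by $O(h^{3/4}+h\|\phi'\|_\infty)$. The claim follows from the law invariance, homogeneity and Lipschitz continuity of $\mathcal R$, together with (5.10) for $M=1/\varepsilon$. □

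**Theorem 2** *Let $\mathcal R\ne E$ be of the form (2.3), and assume (5.1). For the data of this example, with uniform partitions of half-width $h=2^{-j}$, the following hold.*

*(i) The multiplier exists and is unique. Moreover, $u\in C_0^\infty(D)$, $\lambda\in C^\infty(\Gamma)$ and $y,p\in C^\infty(\Gamma;H^2(D)\cap H_0^1(D))$.*

*(ii) There is $K>0$ such that, for infinitely many $j$,*
$$\|u-u_h\|\ge h^{(\gamma+1)/2}\exp(-K\log^2j).$$
*In particular, $\|u-u_h\|$ is not $O(h^t)$ for any $t>(\gamma+1)/2$.*

*(iii) There is $c>0$ such that, for all large $j$ and every discrete multiplier,*
$$E|\lambda-\lambda_h|\ge c,\qquad\|p-p_h\|_{1,\rho}\ge c .$$

*Proof* (i) By Lemma 4 and (5.6), $\lambda=-\mu$ satisfies (2.5). It is unique because the range of $G$ is dense. The regularity follows from $y=S_\xi u$ and $p=S_\xi(y-y_d+\lambda)$.

(ii) We use a dyadic summation, as in Bernstein's inverse theorems [6]. Write $\varepsilon_j=2^{-j(\gamma+1)}$. By Lemma 8(i), there is $K_0$ such that, for large $j$,
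$$\Phi(\varepsilon_j^{-1/2})\ge\exp(-K_0\log^2j).\tag{5.11}$$
Put $K=K_0+1$, $\delta_j=\exp(-K\log^2j)$ and $M_j=\delta_j\varepsilon_j^{-1/2}$. Suppose, for contradiction, that $\|u-u_h\|\le\varepsilon_jM_j$ for all large $j$. Then $\phi_j=G(u_h-u)/\varepsilon_j$ satisfies
$$F(\phi_j)\ge F_*+\Phi(M_j).$$

Take any $v$ with $\|v\|\le M_{j+1}$ and $F(Gv)\le F(0)$. We have $\|\varepsilon_jv\|^2\le C\varepsilon_j\delta_j^2$ and $h^{1/2}\le C\delta_j^2$. Lemmas 5 and 8(ii) give
$$(1-h^{1/2})F(\phi_j)-h^{1/2}\le\frac{F_r(u_h-u)}{\varepsilon_j}\le\frac{F_r(\varepsilon_jv)}{\varepsilon_j}+C\delta_j^2\le F(Gv)+C\delta_j^2 .$$
In particular $F(\phi_j)$ is bounded. Taking the infimum over $v$, we obtain
$$\Phi(M_j)\le\Phi(M_{j+1})+C\delta_j^2 .$$
Since $\Phi(M_j)\to0$, summation yields $\Phi(M_j)\le C\sum_{i\ge j}\delta_i^2\le C\delta_j$. This contradicts (5.11), because $M_j\le\varepsilon_j^{-1/2}$.

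(iii) Theorem 1 gives $\|u_h-u\|\le Ch$. By Lemma 8(ii), $F_r(u_h-u)\ge\varepsilon(F_*-o(1))$.

Let $Z=\varepsilon^{-1}G_hQu\in Z_h$. By (3.1), (3.3) and Lemma 6, $Z=wP_k(\eta_h)+O(h)$. Thus $Z$ is bounded. Also $E[\lambda Z]=O(h)$, since $\lambda w$ is Lipschitz and $P_k(\eta_h)$ has mean zero on each cell.

On the other hand, the discrete optimality conditions, convexity, (5.5) and Lemma 5 give
$$\varepsilon E[\lambda_hZ]=(J_h'(u_h),u_h-Qu)\ge J_h(u_h)-J_h(Qu)\ge F_r(u_h-u)-Ch^{2\gamma}.$$
Hence $E[(\lambda_h-\lambda)Z]\ge F_*/2$ for large $j$. This proves the bound for the multiplier.

Finally, choose $\chi_h\in V_{h_s}$ with integral $1$ and uniformly bounded $H^1$-norm. Testing both co-state equations with $q=\chi_hZ$, we find
$$F_*/2\le A[p_h-p,q]-[y_h-y,q]\le C\|p_h-p\|_{1,\rho}+o(1),$$
where the last step uses Theorem 1. □

### 5.3 Example 2: the almost sure constraint

Let $\mathcal R=\operatorname{ess\,inf}$. In (5.3), take $a_2=2+\xi$, $a_3=3+\xi$, and $a_i=2$ otherwise. The coefficient is then affine in $\xi$. For $u=2v_1+4v_2-9v_3$, (5.4) gives
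$$g:=Gu=\frac{\xi^2}{(2+\xi)(3+\xi)}\ge\frac{\xi^2}{12},\qquad\frac{g^{(\gamma)}(0)}{\gamma!}=(-1)^\gamma(2^{1-\gamma}-3^{1-\gamma}).$$
We take the target from Lemma 4, with $\mu$ the point mass at $0$. The constraint is active only at $\xi=0$, and $g''(0)>0$.

The partition has a node at $\xi_0=\tau h^{\gamma/2}$, where $\tau\in(0,1)$ is fixed. The first cell to the right of $\xi_0$ has half-width $h$, and the other cells on the right have half-widths in $[h/2,h]$. The cells on the left have half-widths in $[h/4,h/2]$. These partitions are quasi-uniform.

**Theorem 3** *Assume (5.1), and let $\tau$ be sufficiently small. For the data and partitions of this example and all sufficiently small $h$,*
$$\|u-u_h\|\ge ch^{\gamma/2},\qquad\|y-y_h\|_{1,\rho}\ge ch^{\gamma/2}.$$

*Proof* The constants $C$ below do not depend on $\tau$. Put $K_1=(2^{1-\gamma}-3^{1-\gamma})P_\gamma(1)>0$, and recall that $|P_\gamma|\le P_\gamma(1)$ on $[-1,1]$. By (3.3) and (5.2), the right limit at the node is
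$$G_ru(\xi_0+)=g(\xi_0)-K_1h^\gamma+O(h^{\gamma+1}).$$
The essential infimum of a piecewise polynomial is at most any of its one-sided limits. For $h$ so small that $h^\gamma\le\xi_0$, (2.1) and (3.3) therefore give
$$F_r(u_h-u)\ge K_1h^\gamma-g(\xi_0)-C\xi_0\|u_h-u\|_{-1}-Ch^{\gamma+1}.\tag{5.12}$$

As a comparison control, take $v=2s(v_1-v_2)$ with $s=\tau\xi_0$. Then $Gv=s\xi/(2+\xi)$. We bound $W=G_r(u+v)$ from below in three regions, using (3.3) and (5.2).

- For $|\xi|\ge h^{1/2}$, we have $W\ge\xi^2/12-s|\xi|-Ch^\gamma>0$ when $h$ is small.
- For $\xi_0<\xi<h^{1/2}$, both $g$ and $Gv$ are increasing. Hence $W\ge g(\xi_0)+s\xi_0/3-K_1h^\gamma-Ch^{\gamma+1/2}$.
- For $-h^{1/2}<\xi<\xi_0$, the cells have half-width at most $h/2$, and $\xi^2/12-s|\xi|\ge-3s^2$. Hence $W\ge-3s^2-K_1h^\gamma/4-Ch^{\gamma+1/2}$.

Each of $g(\xi_0)$, $s\xi_0$ and $s^2$ is at most $\tau^2h^\gamma$. For small $\tau$, the second bound is therefore the lowest. Since $Gv(0)=0$,
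$$F_r(v)\le K_1h^\gamma-g(\xi_0)-s\xi_0/3+Ch^{\gamma+1/2}.$$
Combining this with (5.12) and Lemma 5, and decreasing $\tau$ if necessary, we get
$$C\xi_0\|u_h-u\|_{-1}\ge s\xi_0/3-Cs^2-Ch^{\gamma+1/2}\ge\tau^3h^\gamma/6-Ch^{\gamma+1/2}.$$
Thus $\|u_h-u\|_{-1}\ge ch^{\gamma/2}$, which proves the first bound. The second follows from Lemma 2, which gives $\|y-y_h\|_{1,\rho}\ge c\|u-u_h\|_{-1}-Ch^\gamma$. □

### 5.4 The worst-case order

Let $t_*(\mathcal R)$ be the supremum of the $t\le\gamma$ with the following property: for every problem of Section 2, there is $C$ such that $\|u-u_h\|\le C(h_s+h^t)$ on all sufficiently fine meshes.

**Corollary 1** *Let $k\ge1$. Then $t_*(\mathcal R)=\gamma$ if and only if $\mathcal R=E$. For $\mathcal R\neq E$,*
$$\gamma/2\le t_*(\mathcal R)\le(\gamma+1)/2 .$$
*The upper value is attained if $\Psi(h)=O(h)$, in particular for $\mathcal R_\beta$ with $0<\beta<1$. The lower value is attained for $\mathcal R=\operatorname{ess\,inf}$.*

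*Proof* For $\mathcal R\ne E$, apply Theorems 1–3. The order for $\mathcal R=E$ is that of [18, Theorem 4], and it can be checked directly under our assumptions. Write $J'(v)=Hv-f$ and $g=E[S_\xi1]$. Then
$$u=H^{-1}(f-\lambda g),\qquad\lambda=\min\{0,(g,H^{-1}f)/(g,H^{-1}g)\}.$$
The same formula gives $u_h$ when $\mathbb S$ is replaced by $\mathbb S_hQ$. By (3.1) and Lemma 2, this changes $H$, $f$ and $g$ by $O(h_s+h^\gamma)$. □

## 6 Conclusions

For polynomial degree $k\ge1$, the mean is the only law-invariant coherent risk functional for which the estimate of [18] holds throughout the class of Section 2. Omitting an arbitrarily small fraction of the best outcomes from the mean lowers the worst-case order of the control from $k+1$ to $k/2+1$. It can also destroy the norm convergence of the co-state and the multiplier, even when both are smooth. The spatial order of the control and the state is unaffected.

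These are worst-case results, and particular problems may converge faster. Theorem 2 uses a coefficient that is quadratic in $\xi$, and its lower bound for the control holds along a subsequence of the dyadic partitions. Theorem 3 uses an affine coefficient, but with specially placed partitions. We have not determined the exact CVaR order within the class of affine coefficients. Apart from the almost sure constraint, the exact order also remains open when $\Psi(h)/h$ is unbounded.
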